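# Moving Targets Without Responsiveness: Sparsity Misspecification in Latent Variable Network Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

A network model supports inference about a superpopulation only if it targets the same parameter on every set of actors. The moving target theorem of D'Amour and Airoldi shows that this fails when the model has the wrong sparsity rate, provided that the targeted parameter predicts the true network density with vanishing relative error. That proviso, called responsiveness, concerns the unknown target itself. We replace it with conditions on the model family alone, and show that the target then moves at every sample size, whatever the dependence in the true process. For latent class models we also find the rate of movement: under weak dependence, the target matches the true density up to a factor of order $\log^2 n$ on every actor set with enough interactions. Some limit on dependence is necessary here, since a sparse process can hold the target of the stochastic blockmodel exactly at a dense parameter along a growing sequence of samples. The maximum likelihood estimator cannot be held in this way. It reproduces the density of every graph within an explicit bound that is attained.

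## 1 Introduction

Investigators often fit one generative model to several social networks and compare the estimates. When the model is misspecified, maximum likelihood on an actor set $V$ targets the member of the model that best approximates the true distribution on $V$. The comparison is meaningful only if this target, the *effective estimand*, does not depend on $V$.

D'Amour and Airoldi (n.d.), henceforth DA, identified sparsity as an obstacle. Their moving target theorem (DA, Theorem 2) considers a model that is too dense or too sparse for the true process. It produces a sequence of large actor sets on which the effective estimand differs from a given initial value. For dense models, their Theorem 3 extends the conclusion to all large actor sets.

Both theorems assume *responsiveness*, with a rate: the density predicted by the effective estimand must differ from the true expected density by a term of lower order. In their Theorem 2 these are conditions (M3) and (M4). They say that the target follows the true density, which is most of what has to be shown. DA examine them for a Poisson regression whose effective estimand has a closed form. With latent variables there is no such formula, and the likelihood equations do not equate the fitted and true densities. In this paper we prove moving target theorems that do not assume responsiveness.

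### 1.1 A running example: teams of inventors

We use a stylized version of the patent network studied by DA. Each team of at most $r$ inventors files a patent with its own probability, independently of other teams. Two inventors are linked if they share a patent. The filing probabilities are arbitrary, so the network may be sparse, clustered, and highly unequal in its degrees.

An investigator fits a stochastic blockmodel in each of several regions, perhaps with class probabilities that depend on covariates. To apply DA's theorem, the investigator would first have to determine the density predicted by the maximizer of a nonconcave expected log-likelihood. We show in Section 4.2 that the bound on team size is enough to determine that density up to a logarithmic factor.

### 1.2 Contributions

Our first main result, Theorem 1 in Section 3, removes responsiveness from the moving target theorem. For a parameter that is too dense, we require only that the family be closed under random deletion of interactions. For one that is too sparse, we require closure under superposition. Logistic models with an intercept, arbitrary covariates, and light-tailed latent effects are covered in both directions. The target moves at every size $n\ge2$, and under either closure condition it moves by an unbounded factor.

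Our second main result, Theorem 2 in Section 4, holds on every actor set. For latent class models, sparse or dense, it bounds the density of the effective estimand above and below in terms of the true density and a measure of dependence.

Two further results mark the limits of these theorems. In Section 5 we determine which blockmodels without symmetries can be limits of effective estimands of a sparse process. This shows that responsiveness can fail for the ordinary blockmodel, to which Theorem 1 still applies. In Section 6 we prove a sharp responsiveness inequality for the estimator itself, with no assumption on the true process.

### 1.3 Related work

The framework and the question are those of DA, whose theorem is the closest earlier result we know. They build on the work of Shalizi and Rinaldo (2013) on projectivity. Sparse projective models have been developed by Caron and Fox (2017) and Spencer and Shalizi (2017), among others. Krivitsky and Kolaczyk (2015) and Graham (2022) study exponential family and logistic fits in which the intercept drifts with network size, the latter allowing misspecification. Xu et al. (2026) quantify the error of extrapolating a sparse network with a dense model.

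For latent variable models, Wolfe and Olhede (2013) and Gaucher and Klopp (2019) analyze blockmodel approximations that maximize over the labels, with conditionally independent true edges. Labarthe (2026) studies Kullback–Leibler projections under misspecified latent geometry. Lauritzen et al. (2017) study maximum likelihood for finitely exchangeable networks. Our object is the likelihood with latent variables integrated out, and the way its target changes with the actor set.

Several of our tools are classical. The score identities of Lemma 2 are those of Louis (1982), and perturbing a mixing distribution to learn about its maximizer follows Lindsay (1983). Our dependence measure is the spread constant of Alon et al. (1998). The appendix uses an affinity argument in the style of Zhang (2006), and a comparison of labelings like those of Celisse et al. (2012) and Bickel et al. (2013).

## 2 Framework and Preliminaries

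### 2.1 The effective estimand

Let $\mathbb V$ be a countably infinite set of actors. Each pair $ij$ has an outcome $Y_{ij}$ in a measurable space with a distinguished point $0$, meaning no interaction. For a finite $V\subset\mathbb V$ we write $Y_V$ for the outcomes within $V$, and set $n=|V|\ge2$ and $N=\binom n2$. The number of nonzero outcomes in a graph $y$ is $|y|$, and its density is $D(y)=|y|/N$.

The true process has laws $\mathbb P_{0,V}$. The model family consists of processes with laws $\mathbb P_{\theta,V}$, $\theta\in\Theta$. We write
$$\rho_V=\mathbb E_0D(Y_V),\quad p_V(\theta)=\mathbb E_\theta D(Y_V),\quad m_V=N\rho_V,\quad m_V(\theta)=Np_V(\theta).$$

**Definition 1 (Effective estimand).** The set $\bar\Theta_V$ of effective estimands consists of the $\theta$ at which $KL(\mathbb P_{0,V}\,\|\,\mathbb P_{\theta,V})$ is finite and minimal.

For binary outcomes these are the maximizers of the expected log-likelihood. DA's invariance criterion requires a parameter that belongs to $\bar\Theta_V$ for every $V$.

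We will use the following consequence of optimality. Suppose $\theta\in\bar\Theta_V$, $\theta'\in\Theta$, and $\log g$ is bounded. Then
$$\mathbb P_{\theta',V}(dy)\ge g(y)\,\mathbb P_{\theta,V}(dy)\quad\Longrightarrow\quad \mathbb E_0\log g(Y_V)\le0, \tag{1}$$
because passing from $\theta$ to $\theta'$ lowers the divergence by at least $\mathbb E_0\log g$.

### 2.2 Sparsity misspecification

Let $D_n=\sup_{|V|=n}\rho_V$ and $D_n(\theta)=\sup_{|V|=n}p_V(\theta)$. The true process is *sparse* if $D_n\to0$.

**Definition 2 (Too dense, too sparse).** A parameter $\theta$ is *too dense* if for every $L$ there are arbitrarily large actor sets $U$ with $p_U(\theta)>L\rho_U$. It is *too sparse* if for every $L$ there are arbitrarily large $U$ with $\rho_U>Lp_U(\theta)$.

DA's proof treats the two cases $D_n=o(D_n(\theta))$ and $D_n(\theta)=o(D_n)$. Choosing $U$ to nearly attain the larger supremum shows that Definition 2 contains both. The definition does not require a sparsity rate to exist. It can also hold when the rates agree but the model places its interactions among the wrong actors.

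## 3 Main Result: Moving Targets Without Responsiveness

We consider three properties of a model family. Each can be read from the model specification.

A family is **closed under thinning** if, for each member and each $t\in(0,1)$, it contains the process obtained by independently keeping each outcome with probability $t$ and otherwise setting it to $0$. Examples are the blockmodels and mixed membership blockmodels with unrestricted connection probabilities, and the family of all graphon models.

A family is **closed under superposition** if, with each member, it contains the law of $Y\oplus Y'$ for two independent copies $Y,Y'$. Here $\oplus$ is any measurable operation on outcomes with identity $0$, such as addition of counts or union of timestamps. Poisson and complementary log-log regressions with an intercept are examples.

A **logistic mixed family** has binary outcomes that are independent given a latent array $(\xi_{ij})$, with
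$$\operatorname{logit}\mathbb P_\theta(Y_{ij}=1\mid\xi)=\eta_{ij}+\xi_{ij}.$$
The real numbers $\eta_{ij}$ and the joint law of $\xi$ may depend on $\theta$ and on covariates in any way. We require that adding a constant to all $\eta_{ij}$ gives another member, and that each member has $\sup_{ij}\mathbb E_\theta e^{\lambda|\xi_{ij}|}<\infty$ for all $\lambda$. Additive Gaussian actor effects qualify, as does the latent distance model of Hoff et al. (2002) with Gaussian positions.

**Theorem 1 (Moving target theorem without responsiveness).** *Let the true process be arbitrary, and let $\theta\in\Theta$. Suppose that one of the following holds:*

*(A1) $\theta$ is too dense and the family is closed under thinning.*

*(A2) $\theta$ is too sparse and the family is closed under superposition.*

*(A3) $\theta$ is too dense or too sparse and the family is a logistic mixed family.*

*Then for every $n\ge2$ there is an actor set $V$ of size $n$ with $\theta\notin\bar\Theta_V$.*

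*Moreover, given $L\ge1$, the set $V$ can be chosen so that every $\bar\theta\in\bar\Theta_V$ satisfies $p_V(\theta)>Lp_V(\bar\theta)$ under (A1), or $p_V(\bar\theta)>Lp_V(\theta)$ under (A2).*

Taking $\theta$ to be the effective estimand of an initial set $V_0$ gives DA's conclusion. The proof rests on a crude comparison of fitted and true densities, whose constants are allowed to grow with $n$.

**Lemma 1.** *Let $\theta\in\bar\Theta_V$.*

*(a) Under closure under thinning, $p_V(\theta)\le N(1+2\log 2N)\,\rho_V$.*

*(b) Under closure under superposition, $\rho_V\le2Np_V(\theta)$.*

*(c) In a logistic mixed family, $\kappa^{-2}\rho_V\le p_V(\theta)\le\kappa^2\rho_V$, where $\kappa=\sup_{ij}\mathbb E_\theta e^{2N|\xi_{ij}|}$.*

*Proof.* Write $Q=\mathbb P_{\theta,V}$, $q=Q(Y_V\ne0)$ and $u=\mathbb P_0(Y_V\ne0)$. Then $p_V(\theta)\le q\le Np_V(\theta)$ and $\rho_V\le u\le m_V$.

(a) Let $Q'$ be the thinning of $Q$ with $t=1/(2N)$. Keeping every interaction shows that $Q'(dy)\ge t^{|y|}Q(dy)$. Deleting every interaction shows that
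$$Q'(0)\ge1-q+q(1-t)^N\ge1-q/2\ge e^{q/2}Q(0).$$
By (1), $(1-u)q/2\le m_V\log2N$. Hence $q\le u+2m_V\log 2N\le m_V(1+2\log2N)$.

(b) We may assume $q<1$. Let $Q'$ be the superposition of two copies of $Q$. Considering the events on which one copy is empty gives $Q'\ge2(1-q)Q$ on nonempty graphs, and $Q'(0)\ge(1-q)Q(0)$. By (1), $u\log2+\log(1-q)\le0$. Hence $q\ge1-2^{-u}\ge u/2$.

(c) Put $s_{ij}=\operatorname{logit}^{-1}(\eta_{ij})$, $S_{ij}=\operatorname{logit}^{-1}(\eta_{ij}+\xi_{ij})$, and $H=\sum_{ij}|\xi_{ij}|$, summing over pairs in $V$. By convexity, $\mathbb E_\theta e^{2H}\le\kappa$. Differentiating the expected log-likelihood in the intercept gives
$$m_V=\mathbb E_0\sum_{ij}\mathbb E_\theta[S_{ij}\mid Y_V]. \tag{2}$$
A Bernoulli log-probability is 1-Lipschitz in the logit. So both $S_{ij}/s_{ij}$ and the ratio of $\mathbb P_\theta(y\mid\xi)$ to its value at $\xi=0$ lie in $[e^{-H},e^H]$. By Bayes' rule and Jensen's inequality,
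$$\kappa^{-3/2}\le\frac{\mathbb E_\theta e^{-2H}}{\mathbb E_\theta e^{H}}\le\frac{\mathbb E_\theta[S_{ij}\mid y]}{s_{ij}}\le\frac{\mathbb E_\theta e^{2H}}{\mathbb E_\theta e^{-H}}\le\kappa^{3/2}.$$
Also $\kappa^{-1/2}\le\mathbb E_\theta S_{ij}/s_{ij}\le\kappa^{1/2}$. Comparing (2) with $m_V(\theta)=\sum_{ij}\mathbb E_\theta S_{ij}$ proves the claim. □

*Proof of Theorem 1.* Fix $n$ and $L\geq 1$, and let $C_n$ be the relevant constant in Lemma 1. It is the same for all sets of size $n$. In cases (a) and (b) it is also the same for all parameters.

Suppose $\theta$ is too dense. Choose $U$ with $|U|\ge n$ and $p_U(\theta)>LC_n\rho_U$. Every pair in $U$ lies in equally many subsets of size $n$, so $p_U(\theta)$ and $\rho_U$ are the averages of $p_V(\theta)$ and $\rho_V$ over those subsets. One of them therefore has $p_V(\theta)>LC_n\rho_V$. By Lemma 1, $\theta\notin\bar\Theta_V$. Under (A1), every $\bar\theta\in\bar\Theta_V$ has $Lp_V(\bar\theta)\le LC_n\rho_V<p_V(\theta)$.

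If $\theta$ is too sparse, the same averaging gives a set with $\rho_V>LC_np_V(\theta)$. Again $\theta\notin\bar\Theta_V$, and under (A2) we have $p_V(\bar\theta)\ge\rho_V/C_n>Lp_V(\theta)$. □

**Remark 1.** Neither closure condition can stand in for the other. On $\mathbb V=\mathbb N$, let $Q$ have independent edges with probabilities $(ij)^{-1/2}$. Suppose the family consists of $Q$ and its thinnings, and the true edge probabilities are $(ij)^{-1/4}$. Then $Q$ is the best member on every dyad, so it is an invariant target although it is too sparse. If instead the family consists of the repeated superpositions of $Q$, and the true probabilities are $(ij)^{-3/4}$, then $Q$ is invariant although it is too dense.

**Remark 2.** The sets found in Theorem 1 may contain few interactions. In a logistic mixed family with $|\xi_{ij}|\le b$, equation (2) gives $e^{-2b}\le p_V(\theta)/\rho_V\le e^{2b}$ for every $V$ and $\theta\in\bar\Theta_V$, so the target moves on every set where the densities are far enough apart. The next section gives a result of this kind without bounded effects.

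## 4 Main Result: The Rate of Movement on Every Actor Set

From here on outcomes are binary.

**Definition 3 (Latent attribute family).** A parameter $\theta=(\mu,W)$ consists of laws $(\mu_i)_{i\in\mathbb V}$ on a measurable space $\mathcal Z$ and a symmetric measurable $W:\mathcal Z^2\to[0,1]$. Actors draw independent attributes $Z_i\sim\mu_i$, and pairs then interact independently with probabilities $W(Z_i,Z_j)$. With each $(\mu,W)$, the family must contain $(\mu^f,W^a)$ for every bounded measurable $f$ and every real $a$, where
$$d\mu_i^f\propto e^f\,d\mu_i,\qquad W^a=\frac{e^aW}{1-W+e^aW}.$$
We write $K=|\mathcal Z|\le\infty$. A *latent class family* is one in which $K$ is finite and each $\mu$ may be paired with every symmetric $W\in[0,1]^{K\times K}$.

The stochastic blockmodel is the latent class family in which all $\mu_i$ are equal. Another example takes $\mu_i$ from a multinomial logistic regression on actor covariates, with free intercepts. Such families can contain sparse processes. For instance, take $\mu_i(k)\propto\pi_ki^{-\alpha_k}$ with $\alpha_1=0$, the other $\alpha_k$ positive, and $W_{11}=0$.

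Fix $V$ and $\theta=(\mu,W)\in\bar\Theta_V$. Let $\tilde{\mathbb P}$ be the law of $(Y,Z)$ obtained by drawing $Y$ from $\mathbb P_{0,V}$ and then $Z$ from its posterior under $\theta$. Put
$$\Lambda=\sum_{i\in V}\mu_i,\qquad S=\iint W\,d\Lambda\,d\Lambda.$$

**Lemma 2.** *For every bounded measurable $f$:*

*(i) $\tilde{\mathbb E}\sum_if(Z_i)=\int f\,d\Lambda$.*

*(ii) $\mathbb E_0\operatorname{Var}_\theta\big(\sum_if(Z_i)\mid Y\big)\le\sum_i\operatorname{Var}_{\mu_i}f$.*

*(iii) $\tilde{\mathbb E}\sum_{i<j}W(Z_i,Z_j)=m_V$.*

*(iv) $S\le4m_V(\theta)+2\min(K,n)$.*

*Proof.* The log-likelihood ratio of $(\mu^f,W^a)$ to $(\mu,W)$ for the complete data $(Y,Z)$ is the bounded function
$$G_{f,a}=\sum_i\Big[f(Z_i)-\log\!\int\! e^fd\mu_i\Big]+a|Y|-\sum_{i<j}\log\big[1+(e^a-1)W(Z_i,Z_j)\big]. \tag{3}$$
The likelihood ratio for $Y$ is $\mathbb E_\theta[e^{G_{f,a}}\mid Y]$. Thus $\mathbb E_0\log\mathbb E_\theta[e^{G_{tf,a}}\mid Y]$ is maximized at $t=a=0$. Its first and second derivatives in $t$ give (i) and (ii), and its derivative in $a$ gives (iii).

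For (iv), write $S=2m_V(\theta)+\Delta$ with $\Delta=\sum_i\iint W\,d\mu_i\,d\mu_i\le n$. If $K$ is finite, put $\delta_{kl}=\sum_i\mu_i(k)\mu_i(l)$, so that
$$\Delta=\sum_{k,l}W_{kl}\delta_{kl},\qquad 2m_V(\theta)=\sum_{k,l}W_{kl}(\Lambda_k\Lambda_l-\delta_{kl}).$$
If $\max(\Lambda_k,\Lambda_l)\ge2$, then $\delta_{kl}\le\min(\Lambda_k,\Lambda_l)\le\Lambda_k\Lambda_l/2$. These terms contribute at most $2m_V(\theta)$ to $\Delta$. The others contribute at most $\sum_{k:\Lambda_k<2}\Lambda_k\le2K$. □

Equation (iii) falls short of responsiveness because the attributes are dependent under $\tilde{\mathbb P}$, whereas $m_V(\theta)$ is computed from independent attributes. We now control the difference.

### 4.1 Statement and proof

**Definition 4 (Spread).** The spread $\sigma_V^2$ is the supremum of $\operatorname{Var}_0F(Y_V)$ over functions $F$ that change by at most $1$ when one dyad is changed. We put $\tau_V=1+\sigma_V\log n$.

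**Theorem 2 (Rate of the moving target).** *There is an absolute constant $C$ with the following property. For every latent class family, every true process, every $V$, and every $\theta=(\mu,W)\in\bar\Theta_V$,*
$$m_V(\theta)\le2m_V+CK^2\tau_V^2, \tag{4}$$
$$m_V\le8K^2m_V(\theta)+C(K^3+\tau_V). \tag{5}$$
*In addition, with $b=\max_{k,l}W_{kl}$, for every $t\in(0,1]$,*
$$|m_V(\theta)-m_V|\le10t\,m_V(\theta)+5K+CK^2b\,\tau_V^2/t^2. \tag{6}$$

The idea is that a parameter which is optimal on average is nearly optimal for a typical graph. If the posterior class sizes were far from their prior means, reweighting the classes would improve the likelihood of that graph too much.

*Proof.* Write $\tau=\tau_V$ and $M_k=\#\{i\in V:Z_i=k\}$. The absolute constant $C$ may change from line to line.

*Step 1: smoothing.* Let $\epsilon=n^{-4}$ and $W^\circ=\epsilon+(1-2\epsilon)W$. The parameter $\theta^\circ=(\mu,W^\circ)$ is in the family, and
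$$\mathbb P_{\theta^\circ}(y,z)\ge c\,\mathbb P_\theta(y,z),\qquad c=(1-2\epsilon)^N,\qquad\log(1/c)\le2n^{-2}.$$
Let $R(y)=\mathbb P_{\theta^\circ}(y)/\mathbb P_\theta(y)$ on the support of $\mathbb P_{0,V}$. Then $R\ge c$, and $\mathbb E_0\log R\le0$ by optimality. The posterior under $\theta^\circ$ is at least $c/R(y)$ times the posterior under $\theta$. Their total variation distance is therefore at most $1-c/R(y)\le\log(R(y)/c)$.

Define $\tilde{\mathbb P}^\circ$ like $\tilde{\mathbb P}$, using the posterior under $\theta^\circ$. Averaging over $Y$ shows that these two laws are within $2n^{-2}$ in total variation. Hence
$$\tilde{\mathbb E}\phi\le\tilde{\mathbb E}^\circ\phi+2\qquad\text{whenever }0\le\phi\le n^2. \tag{7}$$

*Step 2: no perturbation gains much on a typical graph.* Fix $|f|\le1$ and $|a|\le1$. Let $G$ be (3) with $W^\circ$ in place of $W$, and let
$$F(y)=\log\mathbb E_{\theta^\circ}[e^G\mid y]=\log\mathbb P_{(\mu^f,(W^\circ)^a)}(y)-\log\mathbb P_{\theta^\circ}(y).$$
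Optimality of $\theta$ and $R\ge c$ give $\mathbb E_0F\le\log(1/c)\le1$. In both models all conditional odds lie in $[\epsilon/e,\,e/\epsilon]$. So changing one dyad changes $F$ by at most $2+8\log n$, and $\mathbb E_0F_+^2\le C\tau^2$. Markov's inequality, applied given $Y$, yields $\tilde{\mathbb P}^\circ(G-F>x)\le e^{-x}$. Therefore
$$\tilde{\mathbb E}^\circ G_+^2\le C\tau^2. \tag{8}$$

*Step 3: proof of (6) and (4).* Take $a=0$ and $f=\pm t\mathbf 1_{\{k\}}$. Since $\log(1+x)\le x$ and $e^{\pm t}-1\le\pm t+t^2$,
$$G\ge\pm t(M_k-\Lambda_k)-t^2\Lambda_k.$$
Put $X_k=|M_k-\Lambda_k|$ and $E_k=(X_k-t\Lambda_k)_+\le n$. By (7) and (8), $\tilde{\mathbb E}E_k^2\le C\tau^2/t^2$. By Lemma 2(i), $\tilde{\mathbb E}M_k=\Lambda_k$, and so $\tilde{\mathbb E}X_k\le2\Lambda_k$. The pointwise inequality $X_kX_l\le t\Lambda_kX_l+t\Lambda_lX_k+E_kE_l$ now gives
$$|\widetilde{\operatorname{Cov}}(M_k,M_l)|\le4t\Lambda_k\Lambda_l+C\tau^2/t^2.$$
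Under the model, $|\operatorname{Cov}_\theta(M_k,M_l)|\le\sqrt{\Lambda_k\Lambda_l}\le t\Lambda_k\Lambda_l+1/t$.

We have $\sum_{i\ne j}W(Z_i,Z_j)=M^\top WM-\sum_kW_{kk}M_k$, and $M$ has mean $\Lambda$ under both laws. So Lemma 2(iii) gives
$$2\big(m_V-m_V(\theta)\big)=\sum_{k,l}W_{kl}\big[\widetilde{\operatorname{Cov}}(M_k,M_l)-\operatorname{Cov}_\theta(M_k,M_l)\big].$$
The right side is at most $5tS+CK^2b\tau^2/t^2$ in absolute value. Lemma 2(iv) yields (6), and $t=1/20$ yields (4).

*Step 4: proof of (5).* Take $f=0$ and $a=1$. Then
$$G\ge|Y|-(e-1)\sum_{i<j}W^\circ(Z_i,Z_j)\ge|Y|-M^\top WM-1.$$
By (7) and (8), $\zeta=(|Y|-M^\top WM)_+$ satisfies $\tilde{\mathbb E}\zeta\le C\tau$. Pointwise,
$$\sqrt{m_V}\le\sqrt{\big|\,|Y|-m_V\big|}+\sqrt\zeta+\sum_{k,l}\sqrt{W_{kl}M_kM_l}.$$
Take expectations, using $\operatorname{Var}_0|Y|\le\sigma_V^2$ and $\tilde{\mathbb E}\sqrt{M_kM_l}\le\sqrt{\Lambda_k\Lambda_l}$. This gives
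$$\sqrt{m_V}\le C\sqrt\tau+\sum_{k,l}\sqrt{W_{kl}\Lambda_k\Lambda_l}\le C\sqrt\tau+K\sqrt S.$$
Squaring and applying Lemma 2(iv) proves (5). □

For fixed $K$, inequality (6) gives $p_V(\theta)/\rho_V\to1$ whenever $m_V\to\infty$ and $b\tau_V^2=o(m_V)$. The next corollary needs no condition on the fitted parameter.

**Corollary 1.** *Consider a latent class family, and suppose that $\sigma_V^2\le h\,m_V$ for all $V$. There is a constant $C'=C'(K,h)$ such that, for every $V$ with $m_V\ge C'\log^2n$ and every $\bar\theta\in\bar\Theta_V$,*
$$\frac{\rho_V}{16K^2}\le p_V(\bar\theta)\le C'\rho_V\log^2n. \tag{9}$$
*Suppose also that $n^2D_n/\log^2n\to\infty$, and fix $\theta\in\Theta$. For all large $n$:*

*(a) If $D_n(\theta)=o(D_n)$, then $\theta\notin\bar\Theta_V$ for every $V$ of size $n$ with $\rho_V\ge D_n/2$.*

*(b) If $D_n\log^2n=o(D_n(\theta))$, then $\theta\notin\bar\Theta_V$ for every $V$ of size $n$ with $p_V(\theta)\ge D_n(\theta)/2$.*

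*Proof.* Substitute $\tau_V\le1+\sqrt{hm_V}\log n$ in (4) and (5). For large $C'$ the last term of (5) is at most $m_V/2$, and (9) follows. Its lower bound gives (a). For (b), inequality (4) and $m_V\le ND_n$ give $p_V(\bar\theta)=O(D_n\log^2n)$, uniformly over $V$ of size $n$ and $\bar\theta\in\bar\Theta_V$. □

The sets in (a) and (b) include the densest sets, which are those used in DA's proof.

### 4.2 Example: teams of inventors

**Proposition 1.** *The process of Section 1.1 satisfies $\sigma_V^2\le\binom r2m_V$ for every $V$.*

*Proof.* For $T\subset V$ with $2\le|T|\le r$, let $I_T$ indicate that some filing team meets $V$ exactly in $T$. These indicators are independent and determine $Y_V$. Let $d_T$ be the number of edges lost when $I_T$ is set to zero. Then $d_T\le\binom r2$ and $\sum_Td_T\le|Y_V|$.

The Efron–Stein inequality states that $\operatorname{Var}F\le\sum_T\mathbb E(F-F_T)^2$ whenever each $F_T$ is a function of the indicators other than $I_T$ (Boucheron et al., 2013, Theorem 3.1). For $F$ as in Definition 4, let $F_T$ be its value with $I_T$ set to zero. Then $\operatorname{Var}F\le\mathbb E\sum_Td_T^2\le\binom r2m_V$. □

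Thus (9) holds in the running example, and for every process with independent edges, which is the case $r=2$. If the regions have true density $n^{-\alpha+o(1)}$ with $0<\alpha<2$, the targeted blockmodel also has density $n^{-\alpha+o(1)}$.

## 5 When the Target Can Stand Still

We now ask what survives on large actor sets under arbitrary dependence. Consider the full blockmodel family, with parameters $(\pi,W)$. Call a symmetric matrix $B$ *rigid* if the identity is the only permutation $\psi$ with $B_{\psi(k)\psi(l)}=B_{kl}$ for all $k,l$.

**Theorem 3 (Stationary targets of blockmodels).** *Let $\theta^*=(\pi^*,B)$ have $K\ge2$ classes, all of positive probability.*

*(a) Suppose some $B_{kk}>0$. Then $\theta^*$ has a neighborhood that, for each sparse true process, is disjoint from $\bar\Theta_V$ for all sufficiently large $V$.*

*(b) Suppose $B$ is rigid with zero diagonal. Then there is a process on $\mathbb N$ with $D_n=O(n^{-1/3})$ whose effective estimands on $V_n=\{1,\dots,n\}$ converge to $\theta^*$, up to relabeling of classes.*

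*(c) If in (b) the matrix $B$ is binary and $\pi^*$ is uniform, these effective estimands equal $\theta^*$, up to relabeling, for all large $n$.*

*Proof of (a).* For $(\pi,W)\in\bar\Theta_V$, Lemma 2(i), Lemma 2(iii) and Jensen's inequality give
$$\rho_V\ge W_{kk}\frac{\tilde{\mathbb E}M_k(M_k-1)}{n(n-1)}\ge W_{kk}\,\pi_k\frac{n\pi_k-1}{n-1}.$$
Near $\theta^*$ the right side is bounded away from zero for large $n$, while $\rho_V\le D_n\to0$. □

Parts (b) and (c) are proved in the appendix. The process places almost all actors in a single class, chosen at random. Each realization is sparse, but the class proportions average to $\pi^*$ over replications.

Rigid binary matrices with zero diagonal exist for $K\ge6$ (Erdős and Rényi, 1963). In (c) the predicted density is a positive constant while $\rho_{V_n}\to0$, so responsiveness fails. Discarding the parameters of zero density leaves a dense family with the same targets. The conclusion of DA's Theorem 3, that the target moves on *all* large sets, is therefore false if responsiveness is simply dropped. Likewise, (9) cannot hold without a condition on dependence. Theorem 1 does apply to this example, through (A1).

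### 5.1 Example: the latent distance model

The argument for part (a) applies to other models in which similar actors can interact. Let $\operatorname{logit}W(z,z')=a-\|z-z'\|$ and $Z_i\sim\mathcal N(0,s^2I_d)$, with free parameters $a\in\mathbb R$ and $s>0$.

**Proposition 2.** *For every true process, every $V$ with $n\ge3$, and every $(a,s)\in\bar\Theta_V$,*
$$\operatorname{logit}^{-1}\big(a-2s\sqrt{2d}\big)\le8\rho_V.$$

*Proof.* The score equation for $s$ is $\tilde{\mathbb E}\sum_i\|Z_i\|^2=nds^2$. So the number $M$ of actors with $\|Z_i\|^2\le2ds^2$ has mean at least $n/2$, and $\tilde{\mathbb E}M(M-1)\ge n(n-2)/4\ge n(n-1)/8$. Any two of these actors are within distance $2s\sqrt{2d}$. The score equation for $a$ is the identity in Lemma 2(iii), which completes the proof. □

For any sparse process, $a-2s\sqrt{2d}$ therefore tends to $-\infty$ along every sequence of growing actor sets.

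## 6 Sharp Responsiveness of the Estimator

A maximum likelihood estimate for a graph $y$ is an effective estimand for the point mass at $y$. There is then no variation between replications, and Lemma 2(ii) gives a sharp bound on any latent space.

**Theorem 4 (Responsiveness of the MLE).** *In a latent attribute family, let $\hat\theta=(\mu,W)$ maximize the likelihood of a graph $y$ on $V$, with positive maximum. Put $k_*=\min(K,n)$ and $w=S/n^2$. Then*
$$|p_V(\hat\theta)-D(y)|\le\frac{\sqrt{(k_*-1)\,w(1-w)}}{n-1}. \tag{10}$$
*If all $\mu_i$ are equal, then $w=p_V(\hat\theta)$. In every case,*
$$\big|m_V(\hat\theta)-|y|\big|\le\sqrt{k_*|y|}+2k_*. \tag{11}$$

*Proof.* Let $\nu=\sum_{i\ne j}\mu_i\otimes\mu_j$, and let $\tilde\nu$ be the sum over $i\ne j$ of the posterior laws of $(Z_i,Z_j)$. Since $\nu\le\Lambda\otimes\Lambda$ and $\tilde\nu\le\nu/\mathbb P_{\hat\theta}(y)$, the measure $\nu-\tilde\nu$ has a bounded symmetric density $T$ with respect to $\Lambda\otimes\Lambda$. Regard $T$ as an integral operator on $L^2(\Lambda)$.

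By Lemma 2(i), both $\nu$ and $\tilde\nu$ have marginal $(n-1)\Lambda$, so $T1=0$. Applying Lemma 2(i) to a bounded $f$ and to $f^2$ gives
$$\langle f,Tf\rangle=\sum_i\operatorname{Var}_{\mu_i}f-\operatorname{Var}_{\hat\theta}\Big(\sum_if(Z_i)\,\Big|\,y\Big).$$
By Lemma 2(ii), this lies between $0$ and $\int f^2d\Lambda$.

Take a finite partition $\mathcal A$ of $\mathcal Z$ into sets of positive $\Lambda$-measure, and let $T_{\mathcal A}$ be the average of $T$ over each cell $A\times A'$. Its eigenvalues lie in $[0,1]$ and it annihilates constants. Hence $\|T_{\mathcal A}\|_2^2\le\operatorname{tr}T_{\mathcal A}\le K-1$, where $\|\cdot\|_2$ is the norm of $L^2(\Lambda\otimes\Lambda)$. Since $\tilde\nu\ge0$, we also have
$$\operatorname{tr}T_{\mathcal A}\le\sum_{A}\frac{\nu(A\times A)}{\Lambda(A)}=\sum_A\frac{\Lambda(A)^2-\sum_i\mu_i(A)^2}{\Lambda(A)}\le\Big(1-\frac1n\Big)\sum_A\Lambda(A)=n-1.$$
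Step functions on such partitions are dense, so $\|T\|_2^2\le k_*-1$. By Lemma 2(iii) and $T1=0$,
$$2\big|m_V(\hat\theta)-|y|\big|=\Big|\iint(W-w)\,T\,d\Lambda\,d\Lambda\Big|\le\sqrt{k_*-1}\;\|W-w\|_2\le n\sqrt{(k_*-1)\,w(1-w)}.$$
This is (10). With $x=|m_V(\hat\theta)-|y||$, Lemma 2(iv) gives $x^2\le k_*S/4\le k_*|y|+k_*x+k_*^2/2$, which implies (11). □

**Remark 3.** Equality holds in (10) in the following example, for every $K$ dividing $n$. Take the family with $W$ the $K\times K$ identity matrix and $\pi$ free, and let $y$ consist of $K$ disjoint cliques of equal size. The likelihood is $K!\prod_k\pi_k^{n/K}$, so $\hat\pi$ is uniform and $w=1/K$. Both sides of (10) equal $(K-1)/(K(n-1))$.

When the estimate exists, (11) shows that for every true process
$$\mathbb E_0\big|p_V(\hat\theta)-D(Y_V)\big|=o(\rho_V)\qquad\text{as }m_V/k_*\to\infty.$$
For a fixed number of classes this asks only that the expected number of edges diverge. For an arbitrary latent space it asks that the expected average degree diverge. In Theorem 3(c), the estimated density tends to zero in probability while the targeted density stays constant. The target stands still there, but the estimator does not concentrate around it.

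## 7 Discussion

The moving target phenomenon follows from the structure of common model families. An investigator can check Theorem 1 from the model specification and the direction of the sparsity mismatch, without computing an effective estimand. For latent class models, a bound on dependence then determines the rate at which the target moves. An invariant target also need not give stable estimates, as Theorems 3 and 4 together show.

Some questions remain. Our conditions replace responsiveness and are not implied by it, so DA's theorem still applies to families outside our classes whenever responsiveness can be verified. Theorem 1 does not address densities whose ratio stays bounded away from zero and infinity without converging. We do not know whether the factor $\log^2n$ in (9) is necessary, or whether Theorem 2 extends to infinite latent spaces.

## References

Alon, N., R. Boppana, and J. Spencer (1998). An asymptotic isoperimetric inequality. *Geometric and Functional Analysis 8*, 411–436.

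Bickel, P., D. Choi, X. Chang, and H. Zhang (2013). Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics 41*, 1922–1943.

Boucheron, S., G. Lugosi, and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Caron, F. and E. B. Fox (2017). Sparse graphs using exchangeable random measures. *Journal of the Royal Statistical Society B 79*, 1295–1366.

Celisse, A., J.-J. Daudin, and L. Pierre (2012). Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electronic Journal of Statistics 6*, 1847–1899.

D'Amour, A. and E. Airoldi (n.d.). Misspecification, sparsity, and superpopulation inference for sparse social networks. Manuscript.

Erdős, P. and A. Rényi (1963). Asymmetric graphs. *Acta Mathematica Academiae Scientiarum Hungaricae 14*, 295–315.

Gaucher, S. and O. Klopp (2019). Maximum likelihood estimation of sparse networks with missing observations. arXiv:1902.10605.

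Graham, B. S. (2022). Sparse network asymptotics for logistic regression under possible misspecification. NBER Working Paper 27962, revised.

Hoff, P. D., A. E. Raftery, and M. S. Handcock (2002). Latent space approaches to social network analysis. *Journal of the American Statistical Association 97*, 1090–1098.

Krivitsky, P. N. and E. D. Kolaczyk (2015). On the question of effective sample size in network modeling: An asymptotic inquiry. *Statistical Science 30*, 184–198.

Labarthe, A. (2026). Bayesian latent space models for graphs are misspecified: Toward robust inference via generalized posteriors. arXiv:2605.18927.

Lauritzen, S. L., A. Rinaldo, and K. Sadeghi (2017). On exchangeability in network models. arXiv:1709.03885.

Lindsay, B. G. (1983). The geometry of mixture likelihoods: A general theory. *Annals of Statistics 11*, 86–94.

Louis, T. A. (1982). Finding the observed information matrix when using the EM algorithm. *Journal of the Royal Statistical Society B 44*, 226–233.

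Shalizi, C. R. and A. Rinaldo (2013). Consistency under sampling of exponential random graph models. *Annals of Statistics 41*, 508–535.

Spencer, N. A. and C. R. Shalizi (2017). Projective, sparse, and learnable latent position network models. arXiv:1709.09702.

Wolfe, P. J. and S. C. Olhede (2013). Nonparametric graphon estimation. arXiv:1309.5936.

Xu, J., D. Zeng, J. Paisley, and Q. Zhao (2026). Partially observed sparse graphs: The unknown sampling rate is a tail index. arXiv:2609.26199.

Zhang, T. (2006). From ε-entropy to KL-entropy: Analysis of minimum information complexity density estimation. *Annals of Statistics 34*, 2180–2210.

## A Proof of Theorem 3(b) and (c)

Here the positive constants $c,C$ may depend on $\theta^*$. The rows of $B$ are distinct, since two equal rows could be exchanged without changing $B$. It follows that the identity is the only *map* $\varphi$ of the classes to themselves with $B_{\varphi(k)\varphi(l)}=B_{kl}$ for all $k,l$.

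**The process.** Divide $\mathbb N$ into consecutive intervals, the $j$th of length $K+\lceil\sqrt j\rceil$. Independently in each interval, choose a uniformly random ordered list of $K$ distinct actors. Call them *marked* and give them the labels $1,\dots,K$. Give all unmarked actors in $\mathbb N$ one common label, drawn independently from $\pi^*$. Given the labels $X=(X_i)$, draw edges independently with probabilities $B_{X_iX_j}$.

Actor $i$ is marked with probability at most $Ci^{-1/3}$. Every edge has a marked endpoint, because $B$ has zero diagonal. So for every $V$ of size $n$,
$$\rho_V\le\frac Cn\sum_{i\in V}i^{-1/3}\le Cn^{-1/3}.$$
The set $V_n$ contains $s\asymp n^{2/3}$ complete intervals, so each label occurs in it at least $s$ times. The expected proportion of label $k$ in $V_n$ tends to $\pi_k^*$. It equals $1/K$ if $\pi^*$ is uniform.

**Recovery of the labels.** Effective estimands exist by compactness. Fix $(\pi,W)\in\bar\Theta_{V_n}$. Let $P_x$ be the law of the graph given labels $x$ and matrix $B$, and $Q_z$ its law given labels $z$ and matrix $W$. Put $\pi^z=\prod_i\pi_{z_i}$ and $Q=\sum_z\pi^zQ_z$. Comparison with $\theta^*$ gives
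$$\mathbb E\log Q(Y)\ge\mathbb E\log\mathbb P_{\theta^*}(Y)\ge\mathbb E\log P_X(Y)-Cn. \tag{12}$$

Given $(X,Y)$, draw $Z$ from the posterior $\pi^zQ_z(Y)/Q(Y)$. Define
$$d(x,z)=\sum_{i<j}(B_{x_ix_j}-W_{z_iz_j})^2.$$
Bernoulli laws with means $u$ and $v$ have Hellinger affinity at most $\sqrt{1-(u-v)^2}$. Hence $\sum_y\sqrt{P_x(y)Q_z(y)}\le e^{-d(x,z)/2}$. The posterior probability of $z$ is at most its own square root, and so at most $\sqrt{Q_z(Y)/Q(Y)}$. Therefore
$$\mathbb E\Big[e^{d(X,Z)/2}\sqrt{Q(Y)/P_X(Y)}\Big]\le\mathbb E\sum_ze^{d(X,z)/2}\sum_y\sqrt{P_X(y)Q_z(y)}\le K^n.$$
Jensen's inequality and (12) give $\mathbb E\,d(X,Z)\le Cn$. The event $\mathcal E=\{d(X,Z)\le n^{7/6}\}$ thus has probability tending to one.

Call the cell $(k,l)$, meaning $\{i:X_i=k,\ Z_i=l\}$, *large* if it has at least $s/K$ members. Each $k$ has a large cell. Let $\varphi$ be any map such that all cells $(k,\varphi(k))$ are large. Two large cells, equal or distinct, span at least $cn^{4/3}$ dyads. So on $\mathcal E$,
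$$\max_{k,l}|B_{kl}-W_{\varphi(k)\varphi(l)}|\le Cn^{-1/12}. \tag{13}$$

For large $n$, any map satisfying (13) is a permutation, because the rows of $B$ are distinct. If $\varphi$ and $\varphi'$ both satisfy it, then $\varphi^{-1}\varphi'$ preserves $B$ up to $o(1)$, hence exactly, and so $\varphi=\varphi'$. Thus $\varphi$ is determined by $W$, and we relabel the fitted classes to make it the identity.

Now (13) gives $W\to B$. On $\mathcal E$ no off-diagonal cell is large, since it would provide a second choice of $\varphi$. So on $\mathcal E$ the labels $Z$ and $X$ differ on at most $Ks=o(n)$ actors. By Lemma 2(i), $\pi_k$ is the expected proportion of actors with $Z_i=k$. Hence $\pi\to\pi^*$, which proves (b).

**Exact equality.** Suppose $B$ is binary and $\pi^*$ is uniform, so that $X$ determines $Y$. Put $\delta=\max_{k,l}|W_{kl}-B_{kl}|$. For large $n$ we have $\delta\le1/2$ and $\min_k\pi_k\ge1/(2K)$.

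Fix a realization of $X$. For a labeling $z$, let $h(z)$ count the actors with $z_i\ne X_i$, and let $J(z)$ count the dyads with $B_{z_iz_j}\ne Y_{ij}$. We claim that
$$J(z)\ge\lambda h(z),\qquad\lambda=cn^{1/3}. \tag{14}$$
Form the cells from $X$ and $z$.

- Suppose every diagonal cell is large. If $z_i\ne X_i$, rows $z_i$ and $X_i$ of $B$ differ in some column $l$. Then $i$ forms a mismatched dyad with every member of the cell $(l,l)$. These dyads are distinct for distinct mislabeled actors, so $J(z)\ge h(z)s/K$.
- Otherwise some map other than the identity selects large cells. It does not preserve $B$, so $J(z)\ge cn^{4/3}\ge cn^{1/3}h(z)$.

This proves (14). Every pair of labels occurs on some dyad, so $Q_X(Y)\le1-\delta$. Also $Q_z(Y)\le\delta^{J(z)}$. If $\delta>0$, then for large $n$,
$$\frac{Q(Y)}{\pi^X}\le1-\delta+\big[(1+2K\delta^\lambda)^n-1\big]\le1-\delta+4Kn\delta^\lambda<1,$$
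because $4Kn2^{1-\lambda}<1$. But $(\pi,B)$ gives every realization a likelihood of at least $\pi^X$, contradicting the optimality of $(\pi,W)$. Hence $W=B$.

By (14), the posterior is then a point mass at $X$. Lemma 2(i) gives $\pi_k=1/K$ for all $k$, which proves (c). □
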